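\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.0cm]{geometry}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\begin{document}

\begin{center}
\textbf{On the exact rate of estimation of a cusp location\\ from finitely many correlations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} A signal of known shape with a cusp of order $\alpha\in(-\frac12,\frac12)$ is observed in white noise of intensity $\varepsilon\to0$. Kordzakhia et al. (2017) showed that the Bayesian and maximum likelihood estimators locate the cusp at the rate $\varepsilon^{1/H}$, $H=\alpha+\frac12$. For every fixed $k$ we find the minimax rate, in probability and on sufficiently short parameter intervals, of estimators that use only $k$ adaptively chosen linear functionals of the observations. For $H\ge\frac12$ successive localisation is optimal. For unbounded cusps, $H<\frac12$, and $k\ge2$ it is beaten by a power of $\varepsilon$ by functionals built from Peano functions. The rate has phase transitions at $H=\frac16,\frac1{14},\frac1{30},\dots$, where we also determine the logarithmic factors. As a consequence we obtain the sharp constant in the number of functionals needed for asymptotic efficiency.

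\bigskip

\textbf{1. Introduction and main results.} In a regular statistical model a good preliminary estimator and one Newton step give an efficient estimator (Le Cam \cite{LC}). In the irregular models of Ibragimov and Khasminskii \cite{IKh} the likelihood is a rough random function, and the Bayesian estimator (BE) and the maximum likelihood estimator (MLE) are defined through its whole trajectory. We determine how far these estimators can be replaced by finite procedures in the cusp model
\begin{equation}
dX_t=S(t,\theta)\,dt+\varepsilon\,dw_t,\quad 0\le t\le T,\qquad 0<\theta_1\le\theta\le\theta_2<T, \label{model}
\end{equation}
\[
S(t,\theta)=q_\alpha(t-\theta)+h(t,\theta),\qquad q_\alpha(x)=(aI\{x\ge0\}+bI\{x<0\})|x|^\alpha,\qquad |\alpha|<\tfrac12 .
\]
Here $w$ is a standard Brownian motion, $h$ is continuously differentiable on $[0,T]\times[\theta_1,\theta_2]$, and only $\theta$ is unknown. We assume throughout that $a,b\ge0$ and
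\[
\Gamma_\alpha^2:=\int_\R(q_\alpha(y-1)-q_\alpha(y))^2dy>0 .
\]

Let $W^H$ be a standard two-sided fractional Brownian motion (fBm) with Hurst parameter $H=\alpha+\frac12$. Set
\[
\varphi_\varepsilon:=(\varepsilon/\Gamma_\alpha)^{1/H},\qquad Z_u:=\exp\{W^H_u-|u|^{2H}/2\},\qquad \zeta_H:=\frac{\int_\R uZ_u\,du}{\int_\R Z_u\,du}.
\]
The BE and the MLE converge at the rate $\varphi_\varepsilon$. Any estimators $\theta_\varepsilon$ satisfy
\begin{equation}
\liminf_{\delta\to0}\ \liminf_{\varepsilon\to0}\sup_{|\theta-\theta_0|\le\delta}\varphi_\varepsilon^{-2}\,\E_\theta(\theta_\varepsilon-\theta)^2\ge\E\zeta_H^2,\qquad\theta_0\in(\theta_1,\theta_2), \label{minimax}
\end{equation}
and the normalised risk of the BE tends to $\E\zeta_H^2$. This was proved by Chernoyarov et al. \cite{CDK} for symmetric cusps with $\alpha>0$. Kordzakhia et al. \cite[Theorem 2]{KKNH} extended it to asymmetric cusps and to unbounded ones, $\alpha<0$; see also the survey \cite{DKKN}.

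We call $\int_0^Tg(t)\,dX_t$ the \emph{correlation} with the \emph{kernel} $g\in L^2[0,T]$. Each value of the likelihood
\[
L(\theta)=\exp\Big\{\frac1{\varepsilon^2}\int_0^TS(t,\theta)\,dX_t-\frac1{2\varepsilon^2}\int_0^TS^2(t,\theta)\,dt\Big\}
\]
costs one correlation. Let $\mathcal E_k$ be the class of estimators that are functions of $k$ correlations $Y_j=\int g_j\,dX$ of the same trajectory, where $g_j$ is an arbitrary Borel function of $Y_1,\dots,Y_{j-1}$.\footnote{For a random kernel, $Y_j:=\sum_n\langle g_j,e_n\rangle\int e_n\,dX$ with a fixed orthonormal basis $(e_n)$. By induction on $j$, given $Y_1,\dots,Y_{j-1}$ the noise is fixed on the span of $g_1,\dots,g_{j-1}$ and white on its orthogonal complement, so the series converges in probability. In our constructions $g_j$ takes countably many values, and $Y_j$ is the Wiener integral of the selected kernel.} For a compact interval $K$ of positive length set
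\[
R_k(\varepsilon):=\inf_{\theta_\varepsilon\in\mathcal E_k}\ \sup_{\theta\in K}\E_\theta(\theta_\varepsilon-\theta)^2 .
\]

The natural procedure is \emph{successive localisation}. If $\theta$ lies in a known interval of length $\ell$, one correlation reduces the length to the order $\varepsilon\ell^{1-H}$. After $k$ steps the accuracy is $\varepsilon^{\rho_k^{\circ}}$, where
\[
\rho^{\circ}_k:=\frac{1-(1-H)^k}{H}.
\]
Refinements of this type are familiar. Raimondo \cite{R} used two stages for sharp change points, and Kov\'acs et al. \cite{Ko} locate a jump with logarithmically many evaluations of a contrast. The closest published lower bound we know is that of Price and Woodruff \cite{PW}. They showed that finding one spike among $n$ noisy coordinates takes order $\log\log n$ adaptive linear measurements, which matches the algorithm of \cite{IPW}. Lecomte et al. \cite{LOT} obtained the same order for a source on a path. Such bounds determine the number of measurements up to a constant factor, and so do not give the best accuracy for a given $k$.

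For unbounded cusps the best exponent turns out not to be $\rho_k^{\circ}$. Let $H<\frac12$. We cut the series $\frac12+\frac14+\cdots$ at the point where its sum reaches $1/(1+2H)$. More precisely, put $H_n:=1/(2^{n+1}-2)$, let $r\ge2$ be the least integer with $H\ge H_r$, and set
\[
c_i:=2^{-i}\quad(1\le i<r),\qquad c_r:=\frac1{1+2H}-\sum_{i<r}c_i\in(0,2^{-r}],
\]
\begin{equation}
\rho_0:=0,\qquad \rho_k:=\sum_{i=1}^{\min(k,r)}c_i\,(2+\rho_{k-i}). \label{rho}
\end{equation}
We call $H<\frac12$ \emph{critical} if $H=H_r$, that is, $c_r=2^{-r}$. In that case put
\begin{equation}
\beta_k:=0\quad(k<r),\qquad \beta_k:=\sum_{i=1}^r2^{-i}(1+\beta_{k-i})\quad(k\ge r). \label{beta}
\end{equation}
For all other $H\in(0,1)$ put $\beta_k:=0$. For $H\ge\frac12$ put $\rho_k:=\rho_k^{\circ}$. Finally,
\[
\psi_k(\varepsilon):=\varepsilon^{\rho_k}\,(\log(1/\varepsilon))^{\beta_k}.
\]

\textbf{Theorem 1.} \textit{In the model (\ref{model}) there is $\delta_0>0$, not depending on $k$, with the following property. Let $K\subset[\theta_1,\theta_2]$ have length at most $\delta_0$, let $k\ge1$ be fixed, and put}
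\[
p_k(x,\varepsilon):=\inf_{\theta_\varepsilon\in\mathcal E_k}\ \sup_{\theta\in K}\PP_\theta\big(|\theta_\varepsilon-\theta|>x\,\psi_k(\varepsilon)\big).
\]
\textit{Then}
\begin{equation}
\lim_{x\to0}\liminf_{\varepsilon\to0}p_k(x,\varepsilon)=1,\qquad \lim_{x\to\infty}\limsup_{\varepsilon\to0}p_k(x,\varepsilon)=0, \label{main}
\end{equation}
\textit{and $R_k(\varepsilon)=\varepsilon^{2\rho_k+o(1)}$. If $H<\frac12$ and $k\ge2$, then $\rho_k^{\circ}<\rho_k<1/H$.}

For example, two correlations give exactly the rate
\[
\psi_2(\varepsilon)=\begin{cases}\varepsilon^{2-H},& \frac12\le H<1,\\ \varepsilon^{\frac12+\frac2{1+2H}},&\frac16<H<\frac12,\\ \varepsilon^2(\log(1/\varepsilon))^{3/4},&H=\frac16,\\ \varepsilon^2,&0<H<\frac16 .\end{cases}
\]
For $H<H_k$ we have $\psi_k(\varepsilon)=\varepsilon^k$, so every correlation gains a full factor $\varepsilon$. The lower bounds hold for intervals of any length. For the upper bounds a restriction is necessary, see Remark 3.

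Theorem 1 shows that no fixed number of correlations attains the rate $\varphi_\varepsilon$. Our second result says how many are needed. Let $\lambda_H:=1-H$ for $H\ge\frac12$. For $H<\frac12$ let $\lambda_H$ be the positive root of $\sum_{i\le r}c_i\lambda^{-i}=1$. Put $\kappa_H:=1/\log(1/\lambda_H)$.

\textbf{Theorem 2.} \textit{In the model (\ref{model}) let $K\subset(\theta_1,\theta_2)$ be any compact interval of positive length, and let $k_\varepsilon/\log\log(1/\varepsilon)\to\kappa$ as $\varepsilon\to0$. Then}
\[
\lim_{\varepsilon\to0}\varphi_\varepsilon^{-2}R_{k_\varepsilon}(\varepsilon)=\begin{cases}\infty,&\kappa<\kappa_H,\\ \E\zeta_H^2,&\kappa>\kappa_H.\end{cases}
\]
\textit{If $H<\frac12$, then $\lambda_H<1-H$.}

In Section 2 the representation of fBm from \cite{KKNH} is used to describe what one correlation can measure. The lower bounds are proved in Section 3. They rest on a multiscale recursion for Shtarkov's integral \cite{Sh}; for the use of this integral (maximal leakage) in risk bounds see \cite{EVG}. The estimators are constructed in Section 4. They use Peano's functions \cite{Pe}, the splitting of digits that goes back in analogue communication to Shannon \cite{Sha}, and a last step in the spirit of posterior matching \cite{SF}. Theorem 2 is proved in Section 5, and Section 6 gives numerical values.

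\bigskip
\textbf{2. Representation of fBm and responses of kernels.}

Put $s:=H+\frac12$ and write $\|\cdot\|$ for $L^2$ norms. Constants $c,C$ depend only on the model and on $K$ unless stated otherwise. For $g\in L^2[0,T]$ and $G\in L^2(\R)$ set
\[
f_g(\theta):=\int_0^Tg(t)S(t,\theta)\,dt,\qquad F_G(\theta):=\int_\R G(t)\,(q_\alpha(t-\theta)-q_\alpha(t))\,dt .
\]
We call $f_g$ the \emph{response} of $g$.

Theorem 1 of \cite{KKNH} states that $\Gamma_\alpha^{-1}\int_\R(q_\alpha(t-u)-q_\alpha(t))\,dW_t$, $u\in\R$, is a standard fBm when $W$ is a two-sided Brownian motion. Hence the functions $F_G$ form the reproducing kernel Hilbert space $\mathcal H$ of $W^H$, whatever $a$ and $b$ are. By the spectral representation of fBm, $\mathcal H$ consists of the real functions $F(\theta)=\int(e^{iv\theta}-1)\hat F(v)\,dv$ with $[F]_s<\infty$, where
\[
[F]_\nu^2:=\int_\R|v|^{2\nu}|\hat F(v)|^2dv,
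\]
and its norm is a multiple of $[F]_s$. Thus
\begin{equation}
[F_G]_s\le C\|G\|,\qquad\text{and each }F\in\mathcal H\text{ equals some }F_G\text{ with }\|G\|\le C[F]_s . \label{rkhs}
\end{equation}
Further, $\partial h/\partial\theta$ is bounded and $q_\alpha'$ is square integrable outside any neighbourhood of zero. So, if $g$ is the restriction of $G$ to $[0,T]$, then
\begin{equation}
f_g-F_G\ \text{ is Lipschitz on }[\theta_1,\theta_2]\text{ with constant }C\|G\|. \label{lip}
\end{equation}

Let $\Q_n$ be the family of \emph{cells} $[i3^{-n},(i+1)3^{-n}]\subset[0,1]$. Write $\osc(f,Q):=\max_Qf-\min_Qf$. For $f\in C[0,1]$ and a nonempty set $E\subset[0,1]$ put
\[
\omega_n(f,E)^2:=9^{nH}\sum_{Q\in\Q_n,\ Q\cap E\ne\emptyset}\osc(f,Q)^2,\qquad \|f\|_E^2:=\sum_{n\ge0}\omega_n(f,E)^2 .
\]
If $H<\frac12$, then $\|f\|_E\le C\,\mathrm{Lip}(f)$, because $\sum_n3^{n(2H-1)}<\infty$.

\textbf{Lemma 1.} \textit{Identify $K$ affinely with $[0,1]$, and let $\|g\|\le1$. If $H<\frac12$, then $\|f_g\|_{[0,1]}\le C$. If $H\ge\frac12$ and $p=1/(1-H)$, then}
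\[
\Big(\sum_{Q\in\Q_n}\osc(f_g,Q)^p\Big)^{1/p}\le C3^{-nH},\qquad n\ge0 .
\]

\textbf{Proof.} Both bounds hold for Lipschitz functions. By (\ref{rkhs}) and (\ref{lip}) it remains to prove them for $F\in\mathcal H$ with $[F]_s\le1$. We use two standard embeddings, see \cite{DPV}.

For $H<\frac12$ the fractional Morrey inequality gives
\[
\osc(F,Q)^2\le C|Q|^H\iint_{Q\times Q}\frac{|F(x)-F(y)|^2}{|x-y|^{2+H}}\,dx\,dy .
\]
The sum of $3^{nH}$ over $n$ with $3^{-n}\ge|x-y|$ is at most $C|x-y|^{-H}$. Therefore
\[
\|F\|_{[0,1]}^2\le C\iint_{\R^2}\frac{|F(x)-F(y)|^2}{|x-y|^{1+2s}}\,dx\,dy=C'[F]_s^2 .
\]
For $H\ge\frac12$ the Sobolev inequality gives $\|F'\|_{L^p(\R)}\le C[F]_s$, and $\osc(F,Q)\le|Q|^H\|F'\|_{L^p(Q)}$ by H\"older's inequality. \hfill$\square$

The next lemma is a converse. In part (b), a response needed only on $E$ is paid for only on the cells that meet $E$.

\textbf{Lemma 2.} \textit{There is $\delta_0>0$ such that the following holds for every compact interval $J\subset[\theta_1,\theta_2]$ of length $\ell\in(0,\delta_0]$.}

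\textit{(a) There is a kernel $g$ with $\|g\|\le1$ and $f_g(\theta')-f_g(\theta)\ge c\,\ell^{H-1}(\theta'-\theta)$ for all $\theta<\theta'$ in $J$.}

\textit{(b) Let $H<\frac12$ and identify $J$ with $[0,1]$. If $\|f\|_E<\infty$, there is a kernel $g$ with $\|g\|\le C\ell^{-H}\|f\|_E$ such that $f_g-f$ is constant on $E$.}

\textbf{Proof.} The change of variable from $[0,1]$ to $J$ multiplies $[\,\cdot\,]_s$ by $\ell^{-H}$.

(a) Take a smooth compactly supported function equal to $u$ on $[0,1]$, transfer it to $J$ and multiply it by $\ell^H$. By (\ref{rkhs}) we obtain $G$ with $\|G\|\le C$ and $F_G'=\ell^{H-1}$ on $J$. For small $\ell$ this slope dominates the error in (\ref{lip}). It remains to normalise $G$.

(b) Let $f_n$ be the piecewise linear interpolant of $f$ at the points $i3^{-n}$. Let $u_n$ equal $f_{n+1}-f_n$ on the cells of $\Q_n$ that meet $E$, and zero elsewhere on $\R$. This function is Lipschitz. With $\omega_n=\omega_n(f,E)$ we have
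\[
\|u_n\|\le3^{-ns}\omega_n,\qquad\|u_n'\|\le C3^{n(1-s)}\omega_n,
\]
and hence $[u_n]_\nu\le C3^{n(\nu-s)}\omega_n$ for $0\le\nu\le1$. For $n\le m$, the scalar product of $u_n$ and $u_m$ associated with $[\,\cdot\,]_s$ is bounded in absolute value by
\[
[u_n]_1\,[u_m]_{2s-1}\le C3^{-(m-n)(1-s)}\omega_n\omega_m .
\]
Since $s<1$, the series $\sum u_n$ converges in $\mathcal H$ and $[\sum u_n]_s\le C\|f\|_E$. On $E$ its sum is $f-f_0$. The linear function $f_0$ has slope at most $\omega_0$ in absolute value and is extended as in (a).

By (\ref{rkhs}) there is therefore $G$ with $\|G\|\le C\ell^{-H}\|f\|_E$ such that $F_G-f$ is constant on $E$. Let $g_0$ be the restriction of $G$ to $[0,T]$, and put $f^{(1)}:=F_G-f_{g_0}$. By (\ref{lip}), in the variable of $[0,1]$ this function has Lipschitz constant at most $C\ell^{1-H}\|f\|_E$. Thus $\|f^{(1)}\|_E\le\frac12\|f\|_E$ if $\delta_0$ is small.

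Apply the same step to $f^{(1)}$ to get $g_1$ and $f^{(2)}$, and so on. Since $\osc(f^{(i)},[0,1])\le\|f^{(i)}\|_E\le2^{-i}\|f\|_E$, the kernel $g=\sum_i g_i$ has the required properties. \hfill$\square$

\bigskip
\textbf{3. Lower bounds for adaptive procedures.}

We begin with the exponents. For $H<\frac12$ put $\tau_j:=0$ if $j\le0$, and
\[
\tau_j:=\frac{2+\rho_{j-1}}{2s}\quad(j\ge1),\qquad \Phi_j(t):=2s\sum_{i\ge1}2^{-i}(\tau_{j+1-i}-t)_+\quad(t\ge0).
\]
Then (\ref{rho}) reads
\begin{equation}
\rho_j=2s\sum_{i=1}^rc_i\,\tau_{j+1-i},\qquad\text{where}\quad 2s\sum_{i=1}^rc_i=1 . \label{avg}
\end{equation}
For every $H$ set $D_j:=1-H\rho_j$. If $H\ge\frac12$, then $D_j=\lambda_H^j$.

\textbf{Lemma 3.} \textit{Let $H<\frac12$ and $j\ge1$.}

\textit{(a) $t+\Phi_j(t)\ge\rho_j$ for all $t\ge0$. Equality holds at $t=\tau_{j+1-r}$, and on all of $[\tau_{j-r},\tau_{j+1-r}]$ if $H$ is critical.}

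\textit{(b) $c\lambda_H^j\le D_j\le C\lambda_H^j$ and $\lambda_H<1-H$.}

\textit{(c) $\tau_{j-1}<\rho_j<\tau_j$. Also $\rho_j=j$ for $j<r$, and $\rho_j>\rho_j^{\circ}$ for $j\ge2$.}

\textbf{Proof.} By (\ref{avg}) and induction, $(\rho_j)_{j\ge0}$ and $(\tau_j)_{j\ge0}$ are strictly increasing. Since $r\ge2$, (\ref{avg}) also gives $\rho_j<\tau_j$.

(a) Compare $\Phi_j(t)$ term by term with $\rho_j-t=2s\sum_{i\le r} c_i(\tau_{j+1-i}-t)$.

(b) Put $D_j:=2s$ for $j<0$. Then $D_j=\sum_{i\le r}c_iD_{j-i}$ for $j\ge1$. So $D_j/\lambda_H^j$ is a convex combination of the $r$ preceding ratios, which proves the two bounds.

The numbers $v_n:=2s\sum_{n<i\le r}c_i=(2s2^{-n}-2H)_+$ satisfy $v_0=1$, $v_r=0$ and $v_{n+1}=(v_n/2-H)_+\le(\frac12-H)v_n$. For $z=1/(1-H)$, summation by parts gives
\[
2s\sum_ic_iz^i=1+Hz\sum_{n\ge0}v_nz^n<1+\frac{Hz}{1-(\frac12-H)z}=2s .
\]
Hence $\lambda_H<1-H$.

(c) We have $\Phi_j(t)=\frac12\Phi_{j-1}(t)+s(\tau_j-t)_+$. Apply (a) with $t=\tau_{j+1-r}$ and use $0<1-s<\frac12$:
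\begin{equation}
\rho_j\ge t+\tfrac12(\rho_{j-1}-t)_++1+\tfrac12\rho_{j-1}-st\ge1+(1-H)\rho_{j-1}. \label{zoom}
\end{equation}
Thus $D_j\le(1-H)D_{j-1}$. Since $(1-H)^2(1+2H)<1$, for $j\ge2$ we get $D_j<D_{j-2}/(2s)=1-H\tau_{j-1}$. This means $\tau_{j-1}<\rho_j$, which is obvious for $j=1$.

For $j<r$, (\ref{rho}) gives $\rho_j=\frac12(2+\rho_{j-1})+\frac12\rho_{j-1}$, so $\rho_j=j$. Finally,
\[
\rho_2=\min\Big\{2,\ 2-H+\frac{2\alpha^2}{1+2H}\Big\}>\rho_2^{\circ},
\]
and (\ref{zoom}) carries the strict inequality to all $j\ge2$. \hfill$\square$

Now fix any procedure with $k$ correlations, and identify $K$ with $[0,1]$. After Gram--Schmidt orthogonalisation we may assume that the kernels are orthonormal; a kernel in the span of its predecessors is replaced by a new one. Then $(Y_1,\dots,Y_j)$ has the density
\[
p_j(y\mid\theta)=\prod_{i\le j}\phi_\varepsilon\big(y_i-f_{g_i}(\theta)\big),\qquad g_i=g_i(y_1,\dots,y_{i-1}),
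\]
where $\phi_\varepsilon$ is the $N(0,\varepsilon^2)$ density. Shtarkov's integral is $V_j:=\int\max_{\theta}p_j(y\mid\theta)\,dy$, with $V_0=1$. By Fubini's theorem every estimator $\theta_\varepsilon(Y_1,\dots,Y_k)$ satisfies
\begin{equation}
\int_0^1\PP_\theta(|\theta_\varepsilon-\theta|\le\delta)\,d\theta\le2\delta V_k,\qquad\delta>0. \label{fubini}
\end{equation}

\textbf{Proposition 1.} \textit{For all procedures, all $k\ge1$ and all $\varepsilon\le1$,}
\begin{equation}
V_k\le e^{Ck^2}\varepsilon^{-\rho_k}. \label{Vk}
\end{equation}
\textit{For fixed $k$ and small $\varepsilon$, all procedures satisfy $V_k\le C_k/\psi_k(\varepsilon)$.}

\textbf{Proof.} \textbf{Step 1.} Fix a level $n\ge0$. For $Q\in\Q_n$ and $y\in\R^j$ put
\[
M_Q:=\max_{\theta\in Q}p_j(y\mid\theta),\qquad M^*:=\max_QM_Q,\qquad \bar M:=3^{-n}\sum_QM_Q,\qquad U_j:=\int\bar M\,dy .
\]
Then $U_0=1$, $U_j\ge1$ and $V_j=\int M^*dy\le3^nU_j$. For continuous $f$,
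\[
\int_\R\max_{\theta\in Q}\phi_\varepsilon(z-f(\theta))\,dz=1+\frac{\osc(f,Q)}{\varepsilon\sqrt{2\pi}} .
\]
Integrating over $y_{j+1}$ we obtain
\begin{equation}
U_{j+1}\le U_j+\varepsilon^{-1}3^{-n}\int\sum_QM_Q\osc(f_{g_{j+1}},Q)\,dy . \label{basic}
\end{equation}

We prove (\ref{Vk}) by induction. It is enough to show that if $A\ge1$ and $V_j\le A\varepsilon^{-\rho_j}$ for all $j<k$, then $V_k\le C(k+1)^2A\varepsilon^{-\rho_k}$.

\textbf{Step 2.} Let $H\ge\frac12$. By H\"older's inequality and Lemma 1, the sum in (\ref{basic}) is at most
\[
C3^{-nH}\Big(\sum_QM_Q^{1/H}\Big)^H\le C\bar M^H(M^*)^{1-H}.
\]
H\"older's inequality in $y$, together with $1+(1-H)\rho_j\le\rho_k$, now gives
\[
U_{j+1}\le U_j+C\varepsilon^{-1}3^{-n}U_j^HV_j^{1-H}\le U_j\big(1+C3^{-n}A\varepsilon^{-\rho_k}\big),\qquad j<k.
\]
Take the least $n$ with $3^n\ge kA\varepsilon^{-\rho_k}$. Then $U_k\le e^C$ and $V_k\le3e^CkA\varepsilon^{-\rho_k}$.

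\textbf{Step 3.} Let $H<\frac12$, and write $\omega_n=\omega_n(f_{g_{j+1}},[0,1])$. By the Cauchy--Schwarz inequality the sum in (\ref{basic}) is at most $(3^n\bar MM^*)^{1/2}3^{-nH}\omega_n$. A second application, in $y$, gives
\begin{equation}
U_{j+1}\le U_j+\varepsilon^{-1}3^{-sn}\sqrt{e_j(n)\,V_j\,U_j},\qquad e_j(n):=\frac1{V_j}\int M^*\omega_n^2\,dy . \label{rec}
\end{equation}
As $M^*$ does not depend on $n$, Lemma 1 shows that $\sum_ne_j(n)\le C$.

We solve this recursion with an elementary bound. If $1\le x_0\le x_1\le\cdots$ and $U_{j+1}\le U_j+x_j\sqrt{U_j}$ for $j<k$, then
\begin{equation}
U_k\le(k+1)^2\,\Pi_k,\qquad \Pi_k:=\prod_{i=1}^kx_{k-i}^{2^{1-i}} . \label{prod}
\end{equation}
Indeed, $\Pi_j\le x_j^2$, so $\Pi_{j+1}=x_j\sqrt{\Pi_j}\ge\Pi_j$, and (\ref{prod}) follows by induction.

Put $\Lambda:=\log_3(1/\varepsilon)$, $t:=\tau_{k+1-r}$ and $n:=\lceil t\Lambda\rceil$. Since $1+\rho_j/2=s\tau_{j+1}$, (\ref{rec}) allows the choice
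\[
x_j=\sqrt{CA}\ \varepsilon^{-s(\tau_{j+1}-t)_+}.
\]
Then (\ref{prod}) and Lemma 3(a) give
\[
V_k\le3^nU_k\le3C(k+1)^2A\,\varepsilon^{-t-\Phi_k(t)}=3C(k+1)^2A\,\varepsilon^{-\rho_k}.
\]
This proves (\ref{Vk}), and also the second assertion whenever $\beta_k=0$.

\textbf{Step 4.} Let $H$ be critical and $k\ge r$, and assume the second assertion for all $j<k$. There are at least $\Lambda/C_k$ levels $n$ for which $t:=n/\Lambda$ lies in the middle third of $[\tau_{k-r},\tau_{k+1-r}]$. At one of them $\sum_{j<k}e_j(n)\le C_k/\Lambda$. At this level we may take
\[
x_j=\max\big\{1,\ C_k\,\varepsilon^{-s(\tau_{j+1}-t)}\Lambda^{-(1+\beta_j)/2}\big\}.
\]
For small $\varepsilon$ this sequence is nondecreasing, and $x_j>1$ exactly when $j\ge k-r$. By (\ref{prod}), Lemma 3(a) and (\ref{beta}),
\[
V_k\le C_k\,\varepsilon^{-t-\Phi_k(t)}\Lambda^{-\sum_{i\le r}2^{-i}(1+\beta_{k-i})}=C_k\,\varepsilon^{-\rho_k}\Lambda^{-\beta_k}.
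\]
The proposition follows. \hfill$\square$

\textbf{Remark 1.} For $H<\frac12$ a rough response is indispensable already when $k=2$. Suppose that $\|g_1\|=1$ and that the variation of $f_{g_1}$ on $K$ is bounded uniformly in $\varepsilon$, as it is for a monotone response. At the level $n=\lceil\Lambda\rceil$, (\ref{basic}) gives $U_1\le C$, and (\ref{rec}) gives $V_2\le C\varepsilon^{-(2-H)}$. So no choice of the second kernel can then beat successive localisation.

\bigskip
\textbf{4. Estimators attaining the lower bounds.}

In this section $k$ is fixed, and all constants, including those in $O(1)$, may depend on it.

\textbf{Proposition 2.} \textit{There are $C_k,\sigma_k>0$ with the following property. Let $J\subset[\theta_1,\theta_2]$ be a compact interval of length $\ell\in(0,\delta_0]$, let $x\ge1$, and suppose that $\sigma:=x\varepsilon\ell^{-H}\le\sigma_k$. Then some $\theta^*\in\mathcal E_k$ with values in $J$ satisfies}
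\[
\sup_{\theta\in J}\PP_\theta\big(|\theta^*-\theta|>C_k\,\ell\,\psi_k(\sigma)\big)\le3^ke^{-x^2/2}.
\]

\textbf{Proof for $H<\frac12$.} Identify $J$ with $[0,1]$, and let $u$ correspond to $\theta$. For $j<k$ the $j$th correlation will read the ternary digits of $u$ whose positions lie in a set $A_j$, up to reflections determined by the other digits. The last correlation will read the remaining ones.

\textbf{Step 1. Densities of the sets $A_j$.} Let $\Lambda$ be a large number, chosen in Step 4. Put $\Delta:=\frac12\log_3\Lambda$ if $H$ is critical and $\Delta:=0$ otherwise. Set $t_j:=0$ for $j\le0$, and
\[
N_j:=\Lambda\rho_j-2\Delta\beta_j\quad(j\ge0),\qquad t_j:=\frac{\Lambda-\Delta+N_{j-1}/2}{s}=\Lambda\tau_j+O(\log\Lambda)\quad(j\ge1).
\]
By Lemma 3(c), for large $\Lambda$ we have $t_0<t_1<\dots<t_k$ and $t_{k-1}<\lceil N_k\rceil<t_k$.

Put $d_m:=2s(1-2^{-m})$. Then $d_m=s+d_{m-1}/2$ and $d_{r-1}<1\le d_r$, and $d_r=1$ exactly when $H$ is critical. Fix $\gamma\in(0,1)$ such that $(1+\gamma)d_{r-1}\le1$ and, if $H$ is not critical, $\gamma<d_r-1$. Define a function $\eta$ on $(0,t_k]$ as follows.
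\begin{itemize}
\item If $H$ is not critical, $\eta=\gamma$ on the left half and $\eta=-\gamma$ on the right half of each block $(t_{i-1},t_i]$.
\item If $H$ is critical, $\eta=\gamma$ on $(0,\Delta/(s\gamma)]$ and $\eta=0$ elsewhere. For large $\Lambda$ this interval lies in the first block.
\end{itemize}
For $t\in(t_{i-1},t_i]$, $0\le j\le k$ and $m=j+1-i$, put
\[
\pi_j(t):=\begin{cases}0,&m\le0,\\ (1+\eta(t))\,d_m,&1\le m<r,\\ 1,&m\ge r,\end{cases}
\]
and let $\pi_j=0$ beyond $t_k$. Then $0=\pi_0\le\pi_1\le\dots\le\pi_k\le1$, and $\pi_j$ vanishes beyond $t_j$. For $j<k$ it will be the density of $A_1\cup\dots\cup A_j$. We claim that
\begin{equation}
\int_0^\infty\pi_j(t)\,dt=N_j . \label{mass}
\end{equation}
If $\eta$ is replaced by zero, summation by parts turns the integral into
\[
2s\sum_{i\le r}c_it_{j+1-i}=\Lambda\rho_j-2\Delta\sum_{i\le\min(j,r)}c_i(1+\beta_{j-i}).
\]
When $H$ is not critical, or $j\ge r$, this equals $N_j$ and $\eta$ contributes nothing. When $H$ is critical and $j<r$, it equals $N_j-\Delta d_j/s$ and $\eta$ contributes $\Delta d_j/s$. So (\ref{mass}) holds.

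The norm of the $j$th kernel will be controlled by
\[
\Psi_j(t):=Ht+\frac12\int_0^t(1-\pi_{j-1})+\int_t^{t_j}(\pi_j-\pi_{j-1}),\qquad0\le t\le t_j .
\]
By (\ref{mass}), $\Psi_j(t_j)=st_j-N_{j-1}/2=\Lambda-\Delta$. Moreover,
\[
\Psi_j'=s-\pi_j+\tfrac12\pi_{j-1}=\begin{cases}-s\eta,&1\le m<r,\\ d_r-1+\frac12d_{r-1}\eta,&m=r,\\ H,&m>r.\end{cases}
\]
Suppose that $H$ is not critical. On a block with $m<r$ we have $\Psi_j(t)=\Lambda-s\gamma\min(t-t_{i-1},t_i-t)$. On the earlier blocks $\Psi_j$ increases to $\Lambda$ with slope bounded away from zero.

Suppose that $H$ is critical. For $j\ge r$ the function $\Psi_j$ is nondecreasing, so $\Psi_j\le\Lambda-\Delta$. For $j<r$ we have $\Psi_j(t)=\max(\Lambda-s\gamma t,\Lambda-\Delta)$. Here $9^\Delta=\Lambda$ and $t_j=O(\Lambda)$.

In all cases it follows that
\begin{equation}
\sum_{0\le n\le t_j}9^{\Psi_j(n)}\le C\,9^\Lambda,\qquad1\le j\le k. \label{energy}
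\end{equation}

Put $n_j:=\lfloor t_j\rfloor$ for $j<k$. There are disjoint sets $A_j\subset\{1,\dots,n_j\}$, $1\le j<k$, such that
\begin{equation}
|A_j\cap[1,n]|=\int_0^n(\pi_j-\pi_{j-1})+O(1)\quad\text{uniformly in }n. \label{round}
\end{equation}
To construct them, split $(0,t_k]$ into at most $2k$ intervals on which all $\pi_j$ are constant. On each interval consider $k$ classes with shares $\pi_j-\pi_{j-1}$ ($j<k$) and $1-\pi_{k-1}$. Give the integers, one at a time, to the class that lags most behind its share, the current integer being counted in the shares. After each assignment the lags exceed $-1$ and sum to zero, so they are bounded. A class with share zero receives nothing.

\textbf{Step 2. Peano functions.} For $j<k$ we build a continuous function $P_j$ on $[0,1]$. Start from the linear function $3^{|A_j|}u$ and run through $n=1,\dots,n_j$. If $n\in A_j$, change nothing. If $n\notin A_j$, replace the linear piece from $v$ to $v'$ on each cell of $\Q_{n-1}$ by the zigzag that takes the values $v,v',v,v'$ at the endpoints of its three children.

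Later changes preserve the image of a cell. So, for $n\le n_j$, the children of $Q\in\Q_{n-1}$ are mapped by $P_j$ onto the three different thirds of $P_j(Q)$ if $n\in A_j$, and each onto the whole of $P_j(Q)$ if $n\notin A_j$. In particular,
\begin{equation}
\osc(P_j,Q)=3^{|A_j\cap(n,\infty)|},\qquad Q\in\Q_n,\quad n\le n_j . \label{oscP}
\end{equation}

Given integers $z_1,\dots,z_j$ with $j<k$, put
\[
E_j:=\{v\in[0,1]:|P_i(v)-z_i|\le1\text{ for all }i\le j\},\qquad m_j(n):=n-\sum_{i\le j}|A_i\cap[1,n]|,
\]
with $E_0=[0,1]$ and $m_0(n)=n$. We claim that for $n\le n'$
\begin{equation}
\text{a cell of }\Q_n\text{ contains at most }4^j\,3^{m_j(n')-m_j(n)}\text{ cells of }\Q_{n'}\text{ that meet }E_j . \label{count}
\end{equation}
Let $Q'\in\Q_{n'}$ meet $E_j$, and let $i\le j$. Consider the image under $P_i$ of the ancestor of $Q'$ at level $\min(n',n_i)$. It belongs to a fixed partition into intervals of length at least $1$, and it meets $[z_i-1,z_i+1]$. This leaves at most four possibilities. Each of them determines the images of all earlier ancestors, and so leaves only one admissible child at every level in $A_i\cap(n,n']$. At each of the $m_j(n')-m_j(n)$ remaining levels there are three choices. This proves (\ref{count}).

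Let $1\le j<k$ and $E_{j-1}\ne\emptyset$. By (\ref{round})--(\ref{count}), for $n\le n_j$,
\[
\omega_n(P_j,E_{j-1})^2\le C\,9^{nH}\,3^{m_{j-1}(n)}\,9^{|A_j\cap(n,\infty)|}\le C\,9^{\Psi_j(n)} .
\]
Since $P_j$ is linear on the cells of $\Q_{n_j}$, each further $\omega_n^2$ is at most $3^{2H-1}$ times the preceding one. As $H<\frac12$, (\ref{energy}) gives
\begin{equation}
\|P_j\|_{E_{j-1}}\le C\,3^\Lambda . \label{norm}
\end{equation}

\textbf{Step 3. The last function.} Put $n_k:=\lceil N_k\rceil$, and suppose $E_{k-1}\ne\emptyset$. Let $\tilde E$ be the union of the cells of $\Q_{n_k}$ that meet $E_{k-1}$ and of their neighbours. Define
\[
P_k(v):=3^{n_k}\,\mathrm{mes}\,(\tilde E\cap[0,v]).
\]
As $\tilde E$ contains the $3^{-n_k}$-neighbourhood of $E_{k-1}$ in $[0,1]$,
\begin{equation}
v,v'\in E_{k-1},\quad|P_k(v)-P_k(v')|<1\quad\Longrightarrow\quad|v-v'|<3^{-n_k}. \label{sep}
\end{equation}
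By (\ref{count}), $\osc(P_k,Q)\le C3^{m_{k-1}(n_k)-m_{k-1}(n)}$ for $Q\in\Q_n$ and $n\le n_k$. We have $n_k>t_{k-1}$. Also $n_k-n\le1+\int_n^{t_k}\pi_k$, by (\ref{mass}) and $\pi_k\le1$. Hence
\[
m_{k-1}(n_k)-m_{k-1}(n)=n_k-n-\int_n^{t_k}\pi_{k-1}+O(1)\le\int_n^{t_k}(\pi_k-\pi_{k-1})+O(1).
\]
So $\omega_n(P_k,E_{k-1})^2\le C9^{\Psi_k(n)}$ for $n\le n_k$. The function $P_k$ is linear on the cells of $\Q_{n_k}$, and (\ref{norm}) follows for $j=k$ as before.

\textbf{Step 4. The procedure.} Suppose that $z_1,\dots,z_{j-1}$ have been found. If $E_{j-1}$ is empty, stop and return $0$. Otherwise Lemma 2(b) and (\ref{norm}) give a kernel $g_j$ with $\|g_j\|\le C^*\ell^{-H}3^\Lambda$ whose response equals $P_j$ plus a known constant on $E_{j-1}$. Let $\tilde Y_j$ be the correlation with $g_j$ minus this constant. For $j<k$ let $z_j$ be an integer nearest to $\tilde Y_j$. For $j=k$ return the smallest minimiser $u^*$ of $|P_k(\cdot)-\tilde Y_k|$ on the compact set $E_{k-1}$.

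Choose $\Lambda$ from $2C^*3^\Lambda\sigma=1$; it is large when $\sigma_k$ is small. For the true value $u$, at most $3^{j-1}$ sequences $(z_1,\dots,z_{j-1})$ satisfy $u\in E_{j-1}$. These sequences, for $1\le j\le k$, define a \emph{nonrandom} family of at most $3^k/2$ kernels $g$, each with $x\varepsilon\|g\|\le\frac12$. Outside an event of probability $3^ke^{-x^2/2}$, all of them satisfy $|\varepsilon\int g\,dw|<\frac12$.

In that case induction gives $u\in E_{j-1}$ and $|\tilde Y_j-P_j(u)|<\frac12$ for all $j\le k$. Therefore $|P_k(u^*)-P_k(u)|<1$, and by (\ref{sep})
\[
|u^*-u|<3^{-N_k}=3^{-\Lambda\rho_k}\Lambda^{\beta_k}\le C_k\psi_k(\sigma).
\]

\textbf{Proof for $H\ge\frac12$.} We use successive localisation, starting from $J_0=J$. Given an interval $J_{j-1}$ of length $\ell_{j-1}>0$, take $g_j$ from Lemma 2(a). Let $z_j$ be an integer nearest to $Y_j/(2x\varepsilon)$, and put
\[
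J_j:=\{v\in J_{j-1}:|f_{g_j}(v)/(2x\varepsilon)-z_j|\le1\}.
\]
Stop if $j=k$ or if $J_j$ has at most one point, and return the left end of the last nonempty interval. We have $\ell_j\le Cx\varepsilon\ell_{j-1}^{1-H}$, whence $\ell_k\le C_k\ell\sigma^{\rho_k}$. The union bound of Step 4 shows that $\theta$ lies in every $J_j$ with probability at least $1-3^ke^{-x^2/2}$. \hfill$\square$

\textbf{Proof of Theorem 1.} The first relation in (\ref{main}) and the lower bound for $R_k(\varepsilon)$ follow from (\ref{fubini}) and Proposition 1. The second relation follows from Proposition 2 with $J=K$ and a large fixed $x$. Taking $x^2=4\rho_k\log(1/\varepsilon)$ instead gives $R_k(\varepsilon)\le\varepsilon^{2\rho_k+o(1)}$. The inequalities for $\rho_k$ are contained in Lemma 3(b) and (c). \hfill$\square$

\textbf{Remark 2.} To illustrate the construction, let $H=\frac14$ and $k=2$. A linear first response confines $\theta$ to one interval of length about $\varepsilon$. The Peano response confines it to about $\varepsilon^{-1/3}$ scattered intervals of length $\varepsilon^{4/3}$. The two sets have the same measure, but a response of unit norm can be steeper on the scattered one. The resulting accuracies are $\varepsilon^{7/4}$ and $\varepsilon^{11/6}$.

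\textbf{Remark 3.} For general $h$ the condition on the length of $K$ in Theorem 1 cannot be dropped. Let $\mu$ be the difference of two smooth probability densities supported in disjoint closed subintervals of $K$, and put
\[
h(t,\theta):=-\theta\,\frac{\int q_\alpha(t-v)\mu(v)\,dv}{\int v\mu(v)\,dv}.
\]
Then $\int f_g(\theta)\mu(\theta)\,d\theta=0$ for every $g$. So every response takes a common value on the two subintervals, and no estimator in $\mathcal E_1$ is uniformly consistent on $K$.

\bigskip
\textbf{5. The number of correlations needed for efficiency.}

\textbf{Proof of Theorem 2.} Write $\varphi=\varphi_\varepsilon$. The inequality $\lambda_H<1-H$ was proved in Lemma 3. By (\ref{fubini}) with $\delta=1/(4V_k)$ and by (\ref{Vk}),
\[
\varphi^{-2}R_k(\varepsilon)\ge c\exp\{2H^{-1}D_k\log(1/\varepsilon)-2Ck^2\}.
\]
For $k=k_\varepsilon$ we have $D_k=(\log(1/\varepsilon))^{-\kappa/\kappa_H+o(1)}$. So the right side tends to infinity if $\kappa<\kappa_H$.

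Now let $\kappa>\kappa_H$. In view of (\ref{minimax}), only the upper bound has to be proved. As $D_m\le C\lambda_H^m$, we can fix $m$ such that $\mu:=2D_m<1$ and $m/\log(1/\mu)<\kappa$. Constants below may depend on $m$.

\textbf{Step 1. A preliminary estimator.} Let $\ell_0$ be the smaller of $\delta_0$ and the distance from $K$ to $\{\theta_1,\theta_2\}$. Put
\[
B_0:=\ell_0/\varphi,\qquad B_{i+1}:=B_i^\mu,\qquad\ell_i:=B_i\varphi .
\]
Let $\mathcal J_i$ be the family of intervals $[n\ell_i/2,\ n\ell_i/2+\ell_i]$, $n\in\mathbb Z$, that meet $K$. A point of $K$ lies in at most three of them, and its $\ell_i/4$-neighbourhood is contained in one of them.

The map $\theta\mapsto S(\cdot,\theta)\in L^2[0,T]$ is continuous. It is one-to-one, since $\theta$ is the only point near which the signal is not $C^1$. By compactness, the maximiser of $L$ over a sufficiently fine fixed grid in $K$ is within $\ell_0/4$ of $\theta$ with probability $1-O(e^{-c/\varepsilon^2})$, uniformly on $K$. So $O(1)$ correlations produce $J_0\in\mathcal J_0$ that contains $\theta$ with this probability.

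Given $J_i\in\mathcal J_i$, apply Proposition 2 with $k=m$ and $x=\log B_i$. Then $\sigma=\Gamma_\alpha B_i^{-H}\log B_i$, and the error bound is $\varphi B_i^{D_m+o(1)}$ as $B_i\to\infty$. Hence there is a constant $B^*>1$ such that, for $B_i\ge B^*$, the proposition applies, the error bound is at most $\ell_{i+1}/4$, the probability of failure is at most $B_i^{-5}$, and $\ell_{i+1}\le\ell_i/2$.

Project the estimate onto $J_i\cap K$, and choose $J_{i+1}\in\mathcal J_{i+1}$ containing the $\ell_{i+1}/4$-neighbourhood of the projection. Stop at the first $i=i^*$ with $B_i<B^*$, and let $\check\theta$ be the left end of $J_{i^*}\cap K$. The number of correlations used is
\[
mi^*+O(1)=\frac m{\log(1/\mu)}\log\log(1/\varepsilon)+O(1).
\]

A union bound over the at most three intervals of $\mathcal J_i$ containing $\theta$ gives
\[
\PP_\theta(\theta\in J_i,\ \theta\notin J_{i+1})\le3B_i^{-5}.
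\]
Consecutive intervals intersect, so on this event $|\check\theta-\theta|\le2\ell_i$. Consequently
\begin{equation}
\sup_{\theta\in K}\varphi^{-4}\,\E_\theta(\check\theta-\theta)^4\le(B^*)^4+48\sum_{i<i^*}B_i^{-1}+o(1)\le C. \label{fourth}
\end{equation}

\textbf{Step 2. A local Bayesian correction.} Fix $M\ge2$, and let $N\to\infty$ with $N=o(\log\log(1/\varepsilon))$. Put
\[
v_j:=\check\theta+jM\varphi/N\quad(|j|\le N),\qquad\theta^*:=\frac{\sum_jv_jL(v_j)}{\sum_jL(v_j)} .
\]
For small $\varepsilon$ this estimator belongs to $\mathcal E_{k_\varepsilon}$. On the event $|\check\theta-\theta|>M\varphi/2$ we have $|\theta^*-\theta|\le3|\check\theta-\theta|$. By (\ref{fourth}) this event contributes at most $C/M^2$ to the normalised risk.

Uniformly in $\theta,\theta'\in[\theta_1,\theta_2]$,
\[
\|S(\cdot,\theta)-S(\cdot,\theta')\|=\Gamma_\alpha|\theta-\theta'|^H+O(|\theta-\theta'|).
\]
So on $[-2M,2M]$ the Gaussian process $\log(L(\theta+\varphi u)/L(\theta))$ has mean $-\frac12|u|^{2H}(1+o(1))$ and increments of variance $|u-u'|^{2H}(1+o(1))$, uniformly in $\theta\in K$. Hence $L(\theta+\varphi u)/L(\theta)$ converges weakly to $Z_u$ in $C[-2M,2M]$ along any sequence of values $\theta\in K$; for fixed $\theta$ this is \cite[Proposition 2]{KKNH}.

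On the event $|\check\theta-\theta|\le M\varphi/2$, the variable $(\theta^*-\theta)/\varphi$ is bounded by $3M/2$. It is a ratio of Riemann sums over a window $[-x,y]$ with $x,y\in[M/2,3M/2]$. By tightness these sums approximate the integrals uniformly in $x$ and $y$. Thus
\begin{equation}
\limsup_{\varepsilon\to0}\varphi^{-2}R_{k_\varepsilon}(\varepsilon)\le\frac C{M^2}+\E\sup_{x,y\ge M/2}\zeta(x,y)^2,\qquad\zeta(x,y):=\frac{\int_{-x}^yuZ_u\,du}{\int_{-x}^yZ_u\,du}. \label{last}
\end{equation}

As $M\to\infty$ the supremum tends to $\zeta_H^2$ almost surely. By Jensen's inequality it is dominated by
\[
\sum_{n\ge0}(n+1)^2\,\Big(\int_{n\le|u|\le n+1}Z_u\,du\Big/\int_0^1Z_u\,du\Big)^{1/4}.
\]
We have $\int_n^{n+1}Z_u\,du\le Z_n\exp\{\osc(W^H,[n,n+1])\}$ and $\int_0^1Z_u\,du\ge\exp\{-\frac12-\osc(W^H,[0,1])\}$. The oscillations are identically distributed and have all exponential moments, and $\E Z_n^{1/2}=e^{-n^{2H}/8}$. By symmetry and the Cauchy--Schwarz inequality, the $n$th term has expectation at most $C(n+1)^2e^{-n^{2H}/16}$. So the series is integrable, and letting $M\to\infty$ in (\ref{last}) completes the proof. \hfill$\square$

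\bigskip
\textbf{6. Numerical values of the exponents.}

Table 1 is computed from the definitions in Section 1. For $\frac16\le H\le\frac12$ the root is explicit:
\[
\lambda_H=\frac14+\sqrt{\frac1{1+2H}-\frac7{16}} .
\]

\begin{center}
Table 1. The exponents $\rho_k$, with $\rho_k^{\circ}$ in brackets where the two differ.

\medskip
\begin{tabular}{cccccc}
\hline
$H$&$k=2$&$k=3$&$k=4$&$1/H$&$\kappa_H$\\ \hline
$3/4$&1.25&1.31&1.33&1.33&0.72\\
$1/2$&1.50&1.75&1.88&2&1.44\\
$1/4$&1.83 (1.75)&2.42 (2.31)&2.85 (2.73)&4&3.16\\
$1/6$&2 (1.83)&2.75 (2.53)&3.38 (3.11)&6&4.72\\
$1/10$&2 (1.90)&2.92 (2.71)&3.71 (3.44)&10&8.38\\ \hline
\end{tabular}
\end{center}

\bigskip
\textbf{7. Conclusions.}

With the full likelihood, the bounded and unbounded cusps of \cite{KKNH} obey a single formula, $\varepsilon^{1/H}$. With finitely many correlations they do not. For a known signal and a short parameter interval, the minimax rate in probability of $k$ correlations is $\varepsilon^{\rho_k}(\log(1/\varepsilon))^{\beta_k}$, independently of the asymmetry of the cusp. Successive localisation attains it when $H\ge\frac12$, and misses it by a power of $\varepsilon$ when $H<\frac12$ and $k\ge2$. The rate of the BE and its limit risk both become attainable at $(\kappa_H+o(1))\log\log(1/\varepsilon)$ correlations. For fixed $k$ the quadratic risk has been determined only up to a factor $\varepsilon^{o(1)}$; its exact order remains open.

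\end{document}
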